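\documentclass[english]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[square]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\roman*)}

\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\abs[1]{\lvert#1\rvert}
\newcommand\dual[2]{\langle #1, #2\rangle}
\newcommand\R{\mathbb{R}}
\newcommand\EE{\mathcal{E}}
\newcommand\TT{\mathcal{T}}
\newcommand\RR{\mathcal{R}}
\newcommand\NN{\mathcal{N}}
\newcommand\dmu{\,\mathrm{d}\mu}
\newcommand\capa{\operatorname{cap}}
\newcommand\sign{\operatorname{sign}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{On the Non-Polyhedricity of the $L^\infty$-Unit Ball in Dual Spaces:
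A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Christof and Wachsmuth that the unit
ball of $L^\infty(X,\mu)$ typically fails to be polyhedric in the dual of a
regular Dirichlet space. The proof combines the bipolar theorem with the
observation that two normal vectors to this ball at the same point have a
non-negative product. It needs neither equilibrium measures nor the theory of
measures of finite energy. The same argument covers reflexive spaces of
continuous functions.
\end{abstract}

\noindent\textbf{MSC:} 49K40, 47J22, 31C25

\section{Introduction}

Polyhedricity was introduced by \citet{Mignot1976} and \citet{Haraux1977} as a
condition on a convex set under which the metric projection is directionally
differentiable. It also plays a central role in second-order optimality
conditions, see \citep{BonnansShapiro2000,Wachsmuth2019}. The standard examples
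of polyhedric sets are subsets of a Dirichlet space $V\subset L^2(X,\mu)$ that
are defined by pointwise bounds, cf.\ \citep[Th\'eor\`eme~3.2]{Mignot1976}.

\citet{CW} discovered that such bounds behave differently in the dual space.
Their main result, \citep[Theorem~3.1]{CW}, states that the set
\begin{equation}
\label{eq:M}
	M := \{p\in L^\infty(X,\mu) \mid \abs{p}\le 1 \ \mu\text{-a.e.}\}
	\subset V^\star
\end{equation}
is not polyhedric at $q\in M$ w.r.t.\ a normal vector $y\in V$ if, inside some
open set, the zero set of $y$ has measure zero and positive capacity. Their
proof, the only one known to us, constructs a tangent direction that violates
polyhedricity. It selects a compact part of the zero set by Choquet's theorem
and approximates the equilibrium measure of that part weakly by
$L^2$-functions. These functions are split according to the sign of $y$, and
an energy estimate yields a non-zero weak limit of one of the pieces. A
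truncation and Mazur's lemma turn this limit into a tangent direction, and the
integral representation for measures of finite energy shows that it
annihilates $y$.

The purpose of this note is to prove the same theorem, under the same
hypotheses, without this construction. We argue in $V$ instead of $V^\star$.
Let $\varphi\in V$ vanish almost everywhere on $\{y=0\}$. If $M$ is polyhedric
at $q$ w.r.t.\ $y$, the bipolar theorem provides normal vectors $v_n$, $w_n$ at
$q$ which, up to multiples of $y$, converge to $\varphi$ and $-\varphi$,
respectively. Every normal vector has the sign of $q$ wherever it is non-zero.
Along a subsequence, we therefore get
\begin{equation*}
	0\le v_n w_n \to -\varphi^2 \qquad\text{quasi-everywhere on } \{y=0\}.
\end{equation*}
Thus $\varphi$ vanishes quasi-everywhere on $\{y=0\}$, and the theorem follows
by taking a cut-off function for $\varphi$.

Two elementary ingredients are shared with \citep[Section~3]{CW}: the remark
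that radial directions which annihilate $y$ vanish on $\{y\ne0\}$, and the use
of truncation to obtain cut-off functions. The passage to polar cones and the
facts on quasi-continuity that we use are standard. Our contribution is the
sign argument displayed above.

The note is organized as follows.

Section~\ref{sec:motivation} recalls the notion of polyhedricity and its polar
form, and explains the idea by a one-dimensional example.

Section~\ref{sec:bounds} contains the proof of the main theorem
(Theorem~\ref{thm:main}). There, we also recover the other two
non-polyhedricity theorems of \citep{CW}, one of them with a hypothesis
removed.

Section~\ref{sec:conclusion} comments on the scope of the argument.

\section{Motivation}
\label{sec:motivation}

The set \eqref{eq:M} is the subdifferential of the $L^1$-norm at the origin. It
is thus the feasible set of the problem dual to a variational inequality of
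the second kind with an $L^1$-term, and its polyhedricity would give the
directional differentiability of the solution map, see
\citep[Theorem~2.3]{CW} and
\citep{SokolowskiZolesio1992,HintermuellerSurowiec2017}. We refer to
\citep{Christof2018} for a general sensitivity theory of such problems.

Let $V$ be a real reflexive Banach space, identified with $V^{\star\star}$. For
a cone $C$ in $V$ or $V^\star$, the polar cone $C^\circ$ consists of those
elements of the other space that are non-positive on $C$. The bipolar theorem
states that $C^{\circ\circ}=\overline{C}$ for every non-empty convex cone $C$,
see \citep[Section~2.1]{BonnansShapiro2000}. For $y\in V$, we write
$y^\perp:=\{\eta\in V^\star\mid\dual{\eta}{y}=0\}$.

\begin{definition}
Let $K\subset V^\star$ be closed and convex. The radial, tangent and normal
cones at $q\in K$ are
\begin{equation*}
	\RR_K(q):=\bigcup_{\alpha>0}\alpha(K-q),\qquad
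	\TT_K(q):=\overline{\RR_K(q)},\qquad
	\NN_K(q):=\TT_K(q)^\circ\subset V.
\end{equation*}
We call $K$ polyhedric at $q$ w.r.t.\ $y\in\NN_K(q)$ if $\RR_K(q)\cap y^\perp$
is dense in $\TT_K(q)\cap y^\perp$, and polyhedric if this is true for all such
pairs $(q,y)$.
\end{definition}

By the bipolar theorem, we have $\TT_K(q)=\NN_K(q)^\circ$, and hence
$\TT_K(q)\cap y^\perp=(\NN_K(q)+\R y)^\circ$. Taking polars once more shows
that polyhedricity at $q$ w.r.t.\ $y$ implies
\begin{equation}
\label{eq:polar}
	\bigl(\RR_K(q)\cap y^\perp\bigr)^\circ
	=\bigl(\TT_K(q)\cap y^\perp\bigr)^\circ
	=\overline{\NN_K(q)+\R y}.
\end{equation}
Reformulations of this kind are well known, cf.\
\citep[Section~4]{Wachsmuth2019}.

The advantage of \eqref{eq:polar} is that, for a function space $V$, it can be
tested pointwise. Consider $V=H^1(-1,1)$, $K=M$, $q=1$ and $y(x)=\abs{x}$.
Then $\RR_M(q)\cap y^\perp=\{0\}$, so the left-hand side of \eqref{eq:polar} is
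all of $V$. The normal cone consists of the non-negative functions, so every
$v$ on the right-hand side satisfies $v(0)\ge0$. Hence \eqref{eq:polar} fails.
For $q=-1$ and $y(x)=-\abs{x}$, the obstruction is $v(0)\le 0$ instead. In
general, we do not know which sign is excluded at a given zero of $y$. This is
why we approximate both $\varphi$ and $-\varphi$ and multiply the results.

\section{The $L^\infty$-unit ball in dual spaces}
\label{sec:bounds}

From now on, $X$ is a locally compact, separable metric space, and $\mu$ is a
Borel measure on $X$ that is finite on compact sets and positive on non-empty
open sets. The reflexive Banach space $V$ is assumed to embed continuously and
densely into $L^1(X,\mu)$. The pairing $\dual{p}{v}=\int_X p\,v\dmu$ then
identifies $M$ with the closed, convex set of all $p\in V^\star$ that satisfy
$\dual{p}{v}\le\norm{v}_{L^1}$ for all $v\in V$.

A function $v\in V$ is normal to $M$ at $q$ if and only if
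$\dual{q}{v}=\max_{p\in M}\dual{p}{v}=\norm{v}_{L^1}$. Since $q\,v\le\abs{v}$
a.e., this means
\begin{equation}
\label{eq:normal}
	\NN_M(q)=\{v\in V\mid q\,v=\abs{v}\text{ a.e.}\}.
\end{equation}
Both of the following subsections rest on the next lemma.

\begin{lemma}
\label{lem:sign}
Let $M$ be polyhedric at $q\in M$ w.r.t.\ $y\in\NN_M(q)$, and let
$\varphi\in V$ vanish a.e.\ on $\{y=0\}$. Then there are $v_n,w_n\in V$ and
$s_n,t_n\in\R$ such that
\begin{equation}
\label{eq:sequences}
	v_n+s_n y\to\varphi \text{ in } V,\qquad
	w_n+t_n y\to-\varphi \text{ in } V,\qquad
	v_n w_n\ge0\text{ a.e.}
\end{equation}
\end{lemma}

\begin{proof}
Let $p\in M$ satisfy $\dual{p-q}{y}=0$. Then $\dual{p}{y}=\norm{y}_{L^1}$, so
that $p\,y=\abs{y}=q\,y$ a.e. Hence $p=q$ a.e.\ on $\{y\ne0\}$, and
$\dual{p-q}{\varphi}=0$. This shows
$\pm\varphi\in(\RR_M(q)\cap y^\perp)^\circ$. By \eqref{eq:polar}, the two
convergences in \eqref{eq:sequences} hold for suitable $v_n,w_n\in\NN_M(q)$ and
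$s_n,t_n\in\R$. By \eqref{eq:normal}, $v_n$ and $w_n$ have the sign of $q$ at
almost every point where they are non-zero. Thus $v_n w_n\ge0$ a.e.
\end{proof}

\subsection{Dirichlet spaces}

We use the setting of \citep{FOT}. Write $\tau(u):=\min(1,\max(0,u))$. A
Dirichlet space is a dense subspace $V\subset L^2(X,\mu)$ with a symmetric,
positive semidefinite bilinear form $\EE$ such that $V$ is complete in the norm
$\norm{u}_V:=(\EE(u,u)+\norm{u}_{L^2}^2)^{1/2}$ and such that $\tau(u)\in V$
and $\EE(\tau(u),\tau(u))\le\EE(u,u)$ for all $u\in V$. It is regular if
$V\cap C_c(X)$ is dense in $V$ and uniformly dense in $C_c(X)$. In this
subsection, $V$ is a regular Dirichlet space.

The capacity of a set $A\subset X$ is
\begin{equation*}
	\capa(A):=\inf\{\norm{u}_V^2\mid u\in V,\
	u\ge1\text{ a.e.\ on an open set containing }A\}.
\end{equation*}
It is monotone and countably subadditive, see \citep[Section~2.1]{FOT}.
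Quasi-everywhere (q.e.) means outside a set of capacity zero. A function
$u\colon X\to\R$ is quasi-continuous if there are open sets $G$ of arbitrarily
small capacity such that $u|_{X\setminus G}$ is continuous. Sums and products
of such functions are again quasi-continuous. Each element of $V$ has a
quasi-continuous representative \citep[Theorem~2.1.3]{FOT}, and pointwise
statements always refer to such a representative.

We need two textbook facts, see \citep[Lemma~2.1.4 and Theorem~2.1.4]{FOT}. We
include the usual argument to show that they follow directly from the
definitions.

\begin{lemma}
\label{lem:qe}
\leavevmode
\begin{enumerate}
\item A quasi-continuous function $u$ with $u\ge0$ a.e.\ satisfies $u\ge0$ q.e.
\item If $u_n\to u$ in $V$, then a subsequence converges to $u$ q.e.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h$ be quasi-continuous, and let $g\in V$ satisfy $g\ge1$ a.e.\ on
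$\{h>0\}$. Given $\varepsilon>0$, choose an open set $G$ and $e\in V$ such that
$h|_{X\setminus G}$ is continuous, $e\ge1$ a.e.\ on $G$, and
$\norm{e}_V<\varepsilon$. The set $G\cup\{h>0\}$ is open, and
$\tau(g)+\tau(e)\ge1$ a.e.\ on it. Letting $\varepsilon\to0$, we obtain
$\capa(\{h>0\})\le\norm{g}_V^2$.

For (i), take $h=-u$ and $g=0$. For (ii), pass to a subsequence with
$\norm{u_n-u}_V\le4^{-n}$ and take $g=\pm2^n(u_n-u)$, $h=g-1$. Then
$\capa(\{\abs{u_n-u}>2^{-n}\})\le2\cdot4^{-n}$, so quasi-every point lies in
only finitely many of these sets.
\end{proof}

The regularity of $V$ supplies the cut-off function.

\begin{lemma}
\label{lem:cutoff}
For every open set $O\subset X$, there is a $\varphi\in V\cap C(X)$ with
$\{\varphi\ne0\}=O$.
\end{lemma}

\begin{proof}
Let $x\in O$. Uniform approximation of a Urysohn function gives
$u\in V\cap C_c(X)$ with $x\in\{u>1/2\}\subset O$. The function
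$2\tau(u)-\tau(2u)\in V\cap C(X)$ takes values in $[0,1]$ and is positive
exactly on $\{u>1/2\}$. As $X$ is a separable metric space, countably many of
these open sets cover $O$. If $\varphi_k$ are the corresponding functions, then
$\varphi:=\sum_k 2^{-k}\varphi_k/(1+\norm{\varphi_k}_V)$ converges uniformly
and in $V$, and $\{\varphi\ne0\}=O$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[{\citealp[Theorem~3.1]{CW}}]
\label{thm:main}
Consider a regular Dirichlet space $V$, densely embedded into $L^1(X,\mu)$, and
let $q\in M$ and $y\in\NN_M(q)$. If some open set $O\subset X$ satisfies
\begin{equation*}
	\mu(O\cap\{y=0\})=0
	\qquad\text{and}\qquad
	\capa(O\cap\{y=0\})>0,
\end{equation*}
then $M\subset V^\star$ fails to be polyhedric at $q$ w.r.t.\ $y$.
\end{theorem}

\begin{proof}
Suppose that $M$ is polyhedric at $q$ w.r.t.\ $y$. The function $\varphi$ from
Lemma~\ref{lem:cutoff} vanishes a.e.\ on $\{y=0\}$, so Lemma~\ref{lem:sign}
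provides sequences as in \eqref{eq:sequences}. By Lemma~\ref{lem:qe}, after
passing to a subsequence, both convergences and all the inequalities in
\eqref{eq:sequences} hold pointwise q.e. The terms $s_n y$ and $t_n y$ vanish
on $\{y=0\}$, and therefore
\begin{equation*}
	0\le v_n w_n\to-\varphi^2\qquad\text{q.e.\ on }\{y=0\}.
\end{equation*}
Since $\varphi\ne0$ on $O$, this forces $\capa(O\cap\{y=0\})=0$, a
contradiction.
\end{proof}

The following consequence is proved in \citep[Theorem~3.2]{CW} under the
additional hypothesis that every compact set is, up to capacity zero, of the
form $O\cap\{y=0\}$ with $O$ open and $y\in V$. By Lemma~\ref{lem:cutoff}, that
hypothesis always holds.

\begin{corollary}
\label{cor:global}
Consider a regular Dirichlet space $V$, densely embedded into $L^1(X,\mu)$. If
some Borel set $A\subset X$ has measure zero and positive capacity, then
$M\subset V^\star$ is not polyhedric.
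\end{corollary}

\begin{proof}
The capacity of a Borel set is the supremum of the capacities of its compact
subsets, by Choquet's theorem \citep[(2.1.6)]{FOT}. Hence $A$ contains a
compact set $K$ with $\capa(K)>0$. Lemma~\ref{lem:cutoff}, applied to
$X\setminus K$, gives $y\in V\cap C(X)$ with $\{y=0\}=K$. For $q:=\sign(y)$, we
have $y\in\NN_M(q)$ by \eqref{eq:normal}, and Theorem~\ref{thm:main} applies
with $O=X$.
\end{proof}

For applications to $H^{-s}(\Omega)$, $0<s\le1$, and to
$H^{-1/2}(\partial\Omega)$, we refer to \citep[Corollary~3.3]{CW}.

\subsection{Spaces of continuous functions}

If the elements of $V$ are continuous, capacities are not needed at all. Here,
pointwise statements refer to the continuous representatives.

\begin{theorem}[{cf.\ \citealp[Theorem~3.4]{CW}}]
\label{thm:continuous}
Consider a reflexive Banach space $V$ with a dense embedding into $L^1(X,\mu)$
and a continuous embedding into $C_b(X)$, and let $q\in M$ and $y\in\NN_M(q)$.
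Let $O\subset X$ be open with $\mu(O\cap\{y=0\})=0$. If there are a point
$x\in O\cap\{y=0\}$ and a function $\varphi\in V$ with $\varphi(x)=1$ and
$\varphi=0$ on $X\setminus O$, then $M\subset V^\star$ fails to be polyhedric
at $q$ w.r.t.\ $y$.
\end{theorem}

\begin{proof}
Otherwise, Lemma~\ref{lem:sign} applies to $\varphi$. The products $v_n w_n$
are continuous, and non-empty open sets have positive measure, so
$v_n w_n\ge0$ everywhere. Evaluating \eqref{eq:sequences} at $x$ gives
$0\le v_n(x)\,w_n(x)\to-1$, which is impossible.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Two comments on the argument are in order.

First, the proof of Theorem~\ref{thm:main} yields a necessary condition in
which no open set appears. If $M$ is polyhedric at $q$ w.r.t.\ $y$, then
\emph{every} $\varphi\in V$ that vanishes almost everywhere on $\{y=0\}$
vanishes quasi-everywhere on this set. Any structural assumption on the zero
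set of the state that is meant to ensure polyhedricity has to imply this
property.

Second, the proof is indirect. It shows that some element of
$\TT_M(q)\cap y^\perp$ cannot be approximated from $\RR_M(q)\cap y^\perp$, which
is what the theorem asserts, but it does not exhibit one. The longer
construction of \citet{CW} remains useful when such a direction is wanted in
the form of a measure on the zero set of $y$.

\end{document}
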